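\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\def\E{{\mathbb{E}}}
\def\P{{\mathbb{P}}}
\def\R{{\mathbb{R}}}
\def\X{{\mathcal{X}}}
\def\M{{\mathcal{M}}}
\def\Loss{{\mathcal{L}}}
\def\Lip{{\mathrm{Lip}}}

\title{Rates of Convergence for Nearest Neighbor Classification\\ with a Learned Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distance used by a nearest neighbor classifier is often fitted to the same sample whose labels then vote. Classical theory treats the distance as fixed, and it has been an open question whether standard metric learning methods preserve consistency. We give a finite-sample, distribution-dependent error bound that holds simultaneously over a family of distance functions, with no assumption on their geometry. The cost of learning the distance is the complexity of the family times the hubness of the resulting neighbor graph, divided by the sample size. This cost is optimal up to a logarithmic factor. We then settle the consistency question for the two best-known methods. Large margin nearest neighbor (LMNN) is strongly consistent for every distribution with bounded support in $\R^d$, without any regularization, but can fail on unbounded supports with arbitrarily light tails. Neighbourhood components analysis (NCA) can fail even on a bounded support.
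\end{abstract}

\section{Introduction}

We study binary classification on a separable metric space $(\X,\rho_o)$. Labeled pairs $(X,Y)$ have distribution $\P$ on $\X\times\{0,1\}$. Write $\mu$ for the distribution of $X$ and $\eta(x)=\P(Y=1\mid X=x)$. The risk of a classifier is its probability of error. It is minimized by the Bayes classifier $g(x)=1(\eta(x)\ge 1/2)$, whose risk we denote by $R^*$. The learner sees only an i.i.d.\ sample $(X_1,Y_1),\ldots,(X_n,Y_n)$.

The {\it $k$-NN classifier} labels a query by a vote among the $k$ training points closest to it. For a fixed distance, its behavior is well understood. In Euclidean space its risk converges to $R^*$ under every distribution if $k\to\infty$ and $k/n\to0$ \cite{S77,DGKL94}. In general metric spaces, Chaudhuri and Dasgupta \cite{CD14} bounded its error by the mass of an {\it effective boundary}, and deduced optimal rates under smoothness and margin conditions.

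These bounds depend heavily on the distance, and so does performance in practice. It is therefore common to learn the distance. Large margin nearest neighbor (LMNN) \cite{WS09} and neighbourhood components analysis (NCA) \cite{GRHS04} fit a linear map of the features. Other methods fit a nonlinear embedding, or a distance that varies from place to place \cite{HT96}. All of them use the training labels twice, first to decide who the neighbors are and then to vote.

This breaks both halves of the classical argument. The labels of the neighbors are no longer conditionally independent, so their noise need not average out. The learned distance may also degenerate, so the neighbors need not approach the query.

\subsection{Previous work on learned metrics}

Existing consistency theorems mostly avoid the double use of labels. Stone \cite{S77} allowed the coordinates to be rescaled using the unlabeled points. Devroye, Gy\"orfi and Lugosi \cite[Chapter 26]{DGL96} selected a linear map on held-out data. Hatko \cite{H15} treated random norms that satisfy a boundedness condition and are independent of the voting sample. Another line of work designs particular metrics from estimated gradients of a smooth regression function \cite{KB12}.

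There are also generalization bounds for metric learning \cite{VB15,CGY16}. They control a surrogate loss on independently drawn pairs or triples, or the error of a fixed hypothesis class applied after the learned map. They do not compare the risk of the $k$-NN vote with $R^*$.

For fixed metrics, Pestov \cite{P26} has recently completed the characterization of the complete separable spaces in which $k$-NN is universally consistent. He notes there that the universal consistency of variable-metric methods such as LMNN remains open.

\subsection{Some illustrative examples}

Three informal examples show what a general bound has to take into account.

First, let $X$ be uniform on $[0,1]$ and $\eta\equiv3/4$. Multiply the distance to each training point labeled $1$ by ten. The neighbors of a query are still very close to it, and each training point serves only a small set of queries. Yet the vote is almost always $0$. The distance has memorized the labels, so the {\it complexity} of the family of candidates matters.

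Second, suppose the two classes lie on horizontal segments, one directly above the other. A linear map that discards the vertical coordinate merges the classes. A map that discards the horizontal coordinate gives perfect predictions, although it too produces distant neighbors. Distant neighbors should therefore be penalized only when their labels {\it disagree} with the label of the query.

Third, let $\eta\equiv1/2+\Delta$, and suppose that under each candidate distance all queries share the same $k$ neighbors. Such heavily used points are called {\it hubs}, and they are common in high dimension \cite{RNI10}. A search through $e^{O(k\Delta^2)}$ candidates can now find one whose single vote is wrong, however large $n$ is. If instead every training point is used equally often, there are about $n/k$ separate votes to corrupt. The damage done by a search of given size thus depends on the hubs it is able to create.

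\subsection{Results of this paper}

Our bounds are expressed in terms of the $k$-NN graph that the learned distance induces on the training set.
\begin{itemize}
\item We bound the misclassification rate, simultaneously for all distances in a family of complexity $D$, by an empirical effective boundary and a learning cost of order $hD\log n/(n\Delta^2)$. Here $hk$ is the in-degree allowed in the graph and $\Delta$ is the margin. No geometric assumption is needed, and $k$ need not grow with $D$ (Theorem~\ref{thm:general}).
\item We deduce a consistency criterion for arbitrary metric learners. It involves only observable quantities and places no condition on $\P$ (Theorem~\ref{thm:consistency}).
\item We show that the learning cost is optimal up to the logarithm (Theorem~\ref{thm:lower}).
\item We prove that LMNN is strongly consistent for every distribution with bounded support in $\R^d$. The proof extends to nonlinear embeddings and does not require a global minimum of the loss (Theorem~\ref{thm:lmnn}).
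\item We prove that no moment condition can replace boundedness, and that NCA is inconsistent even with bounded support (Theorems~\ref{thm:lmnn-fails} and~\ref{thm:nca-fails}).
\item We obtain fast rates under a margin condition, for general learned distances and for LMNN (Theorems~\ref{thm:margin} and~\ref{thm:lmnn-rates}).
\end{itemize}
Our consistency results need $D=o(n/\log n)$, so they do not cover models that are large enough to memorize the sample. The first example above shows that some such restriction is necessary.

\section{Definitions and results}

A {\it distance} will be any measurable function $\rho:\X\times\X\to\R$. It need not be symmetric or obey the triangle inequality. The neighbors of a query $x$ are the $k$ training points with the smallest values of $\rho(x,X_l)$, with ties broken at random as in Section~\ref{sec:ties}. The classifier $g^\rho_{n,k}$ predicts $1$ if at least half of their labels are $1$, and $0$ otherwise. Its risk, conditional on the training data, is $R_{n,k}(\rho)$.

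A metric learner selects $\rho$ from a family $\M$ after seeing the training data. We assume that suprema over $\M$ are measurable. Proofs are in the appendix.

\subsection{Definitions}

\paragraph{The complexity of a family.} Let $D\ge1$ be an upper bound on the VC dimension of the sets
$$\{(x,x',x'')\ |\ \rho(x,x')<\rho(x,x'')\},\qquad \rho\in\M.$$
By Sauer's lemma, $\M$ induces at most $(m^3+1)^D$ patterns of comparisons on $m$ points. For a confidence parameter $\delta\in(0,1)$, put
$$\Gamma=D\ln n+\ln(1/\delta).$$
The {\it Mahalanobis family} on $\R^d$ consists of the distances $\rho_M(x,x')=(x-x')^\top M(x-x')$ with $M$ positive semidefinite. Comparisons are linear in $M$, so we may take $D=d(d+1)/2$. If $\rho$ is computed from $W$ real parameters using $t$ arithmetic operations and comparisons, as in a ReLU network, then $D=O(Wt)$ \cite{GJ95}.

\paragraph{The neighbor graph and its contested edges.} Given $\rho$, draw an edge $i\to l$ when $X_l$ is one of the $k$ neighbors of $X_i$ among the other $n-1$ training points. The edge is {\it contested} if $Y_l\ne Y_i$ and at least $k/4$ of the neighbors of $X_i$ have a label different from $Y_i$.

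\paragraph{Regular edges.} Fix a hub level $h\ge1$ and a length $\epsilon\in(0,\infty]$. An edge $i\to l$ is {\it short} if $\rho_o(X_i,X_l)\le\epsilon$. It is {\it regular} if it is short and at most $hk$ short edges end at $l$. Define
$$J(h,\epsilon)=\frac{\mbox{number of contested edges that are not regular}}{nk}.$$
This can be computed from the training data. If $\rho(x,x')=\|\phi(x)-\phi(x')\|^2$ for a map $\phi$ into $\R^m$, then every short edge is regular for $h=5^m+2$ (Lemma~\ref{lem:cones}).

\paragraph{The empirical effective boundary.} Give a regular edge $i\to l$ the cost $|\eta(X_i)-\eta(X_l)|$, and give every other edge the cost $1$. Set
$$b_i=\frac1k\sum_{\mbox{\scriptsize contested } i\to l}\mbox{cost}(i\to l),\qquad\quad \partial_\Delta=\{i\ |\ b_i>\Delta/16\}.$$
These quantities depend on $\rho$, $h$ and $\epsilon$. The set $\partial_\Delta$ plays the role of the effective boundary of \cite{CD14}. It contains the training points whose neighborhoods may be biased by an amount comparable to $\Delta$.

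\subsection{A general bound on the misclassification error}

\begin{Thm}\label{thm:general}
There are absolute constants $c,C>0$ with the following property. Fix positive integers $k<n$, a margin $0<\Delta\le1/4$, and a measurable set $A\subset\{x\ |\ |\eta(x)-1/2|\ge\Delta\}$. With probability at least $1-\delta$ over the training data, for all $\rho\in\M$, all $h\ge1$ and all $\epsilon$,
$$\Pr\nolimits_X\big(X\in A,\ g^\rho_{n,k}(X)\ne g(X)\big)\ \le\ C\left(\frac{|\{i\in\partial_\Delta\ |\ X_i\in A\}|}{n}+e^{-ck\Delta^2}\mu(A)+\frac{h\,\Gamma}{n\Delta^2}\right).$$
\end{Thm}

The first two terms are the bias and the noise of the vote, and neither involves $D$. The third is the cost of learning the distance. The choice $h=n/k$ makes every short edge regular and gives the cost $\Gamma/(k\Delta^2)$, which is what a union bound at each query would suggest. When $h$ is bounded, the cost is smaller by a factor of order $n/k$. Both $h$ and $\epsilon$ may be chosen after looking at the graph.

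Summing over dyadic values of $\Delta$ gives a bound on the excess risk.

\begin{Cor}\label{cor:risk}
There is an absolute constant $C$ such that, with probability at least $1-\delta$, for all $\rho\in\M$, $h\ge1$ and $\epsilon$,
$$R_{n,k}(\rho)-R^*\ \le\ C\left(\frac1n\sum_{i=1}^n b_i+\frac1{\sqrt k}+\sqrt{\frac{h\,\Gamma}{n}}\right).$$
\end{Cor}

\subsection{Universal consistency}

Now let the family $\M_n$, its complexity $D_n$ and the number of neighbors $k_n$ vary with $n$, subject to
\begin{equation}\label{eq:regime}
k_n\to\infty,\qquad k_n/n\to0,\qquad (D_n\ln n)/n\to0.
\end{equation}
Let $\rho_n\in\M_n$ be chosen from the training data in any way, and write $R_n=R_{n,k_n}(\rho_n)$.

\begin{Thm}\label{thm:consistency}
Let $\P$ be any distribution on $\X\times\{0,1\}$, and assume (\ref{eq:regime}). Suppose that for each $\theta>0$ there are a constant $h$ and possibly random lengths $\epsilon_n$ such that, almost surely, $\epsilon_n\to0$ and the graphs of $\rho_n$ satisfy $\limsup_n J(h,\epsilon_n)\le\theta$. Then $R_n\to R^*$ almost surely.
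\end{Thm}

Thus a metric learner is consistent if few of its contested edges are long or end at hubs. These two requirements correspond to Stone's conditions for fixed weights \cite{S77}. Here they are checked on the training graph, and that graph may depend on the labels.

\subsection{A lower bound}

The learning cost in Theorem~\ref{thm:general} has the right dependence on each of its parameters, apart from the factor $\ln n$ in $\Gamma$.

\begin{Thm}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Suppose that $0<\Delta\le c$, that $C\ln n\le k\Delta^2\le cD$, and that $C\le h\le n/k$. Let $X$ be uniform on $[0,1]$ and $\eta\equiv1/2+\Delta$. Then there are a family of at most $2^D$ metrics and a rule for selecting a member $\rho$ such that
\begin{enumerate}
\item[(a)] with probability at least $1-1/n$, every in-degree is at most $hk$, so that $\partial_\Delta$ is empty for $\epsilon=\infty$;
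\item[(b)] $\displaystyle \E\Pr\nolimits_X\big(g^\rho_{n,k}(X)\ne g(X)\big)\ \ge\ c\,\min\Big(1,\frac{hD}{n\Delta^2}\Big).$
\end{enumerate}
\end{Thm}

\subsection{LMNN and NCA}

Take $\X=\R^d$ with the Euclidean metric. In LMNN \cite{WS09}, the {\it targets} of $X_i$ are its $k$ Euclidean nearest neighbors among the other training points with the same label, with ties broken arbitrarily. Write $j\leadsto i$ if $X_j$ is a target of $X_i$. For a fixed weight $\lambda>0$, the loss of a distance is
$$\Loss(\rho)=\sum_{i}\sum_{j\leadsto i}\rho(X_i,X_j)\ +\ \lambda\sum_i\sum_{j\leadsto i}\ \sum_{l:\,Y_l\ne Y_i}\big(1+\rho(X_i,X_j)-\rho(X_i,X_l)\big)_+ .$$
LMNN returns a minimizer of $\Loss$ over the Mahalanobis family and uses it for $k$-NN on the same sample. Nothing constrains the rank or condition number of the matrix.

Let $r$ be the largest Euclidean distance from a training point to one of its targets. If some class has at most $k$ points, we set $r=\infty$ and allow any output.

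We need only a weak consequence of optimality. Call $\rho$ {\it stationary} if adding $t\|x-x'\|^2$ to it does not decrease $\Loss$ for any $t>0$. Every LMNN solution is stationary. So is $\|\phi(x)-\phi(x')\|^2+t\|x-x'\|^2$, for any embedding $\phi$ however it was trained, once the single number $t\ge0$ has been chosen to minimize the loss.

\begin{Lem}\label{lem:locality}
For every training set and every stationary distance,
$$\frac1{nk}\sum_{\mbox{\scriptsize\rm contested } i\to l}\|X_i-X_l\|^2\ \le\ \Big(5+\frac4\lambda+4\cdot5^d\Big)\,r^2 .$$
\end{Lem}

A stationary distance may create very long edges, but few of them are contested. This is exactly the kind of locality that Theorem~\ref{thm:consistency} asks for.

Say that the classes are {\it $d_o$-regular}, for $d_o>0$, if there is a constant $C$ such that each class-conditional distribution gives mass between $t^{d_o}/C$ and $Ct^{d_o}$ to every ball of radius $t\le1$ centered in its support.

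\begin{Thm}\label{thm:lmnn}
Suppose that $\mu$ has bounded support in $\R^d$, that (\ref{eq:regime}) holds, and that each $\rho_n\in\M_n$ is stationary. Then $R_n\to R^*$ almost surely in each of the following cases.
\begin{enumerate}
\item[(a)] For some fixed $m$, each $\rho_n$ has the form $\|\phi(x)-\phi(x')\|^2$ with $\phi:\R^d\to\R^m$.
\item[(b)] The distances are of arbitrary form, the classes are $d_o$-regular, and $k_n/\ln n\to\infty$.
\end{enumerate}
In particular, if $k_n\to\infty$ and $k_n/n\to0$, then LMNN is strongly consistent for every distribution with bounded support.
\end{Thm}

Part (a) allows singular $\mu$ and arbitrary measurable $\eta$. Part (b) allows embeddings of any dimension. If $\arctan$ is first applied to each feature, which leaves $R^*$ unchanged, then LMNN becomes universally consistent on all of $\R^d$. Without such a step it is not.

\begin{Thm}\label{thm:lmnn-fails}
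Fix $\lambda>0$, a sequence with $k_n\to\infty$ and $k_n/n\to0$, and an increasing function $\Psi:[0,\infty)\to[1,\infty)$. There is a distribution on $\R^2\times\{0,1\}$ with $\E\Psi(\|X\|)<\infty$ whose classes are at distance at least $1$ from each other, so that $R^*=0$, and for which LMNN has $\limsup_n\E R_n\ge1/5$, whichever minimizer it returns.
\end{Thm}

NCA \cite{GRHS04} instead minimizes, over positive semidefinite $M$, the smoothed leave-one-out error
$$\ell_n(M)=\frac1n\sum_i\frac{\sum_{l\ne i}e^{-\rho_M(X_i,X_l)}\,1(Y_l\ne Y_i)}{\sum_{l\ne i}e^{-\rho_M(X_i,X_l)}} .$$
This objective looks closer to the classification error than $\Loss$ does, but it is less safe.

\begin{Thm}\label{thm:nca-fails}
There are a distribution on $\R^2\times\{0,1\}$ with bounded support and a constant $c>0$ with the following property. If $k_n\to\infty$ and $k_n/n\to0$, then with probability tending to one, $\ell_n$ attains its minimum and every minimizer $M$ has $R_{n,k_n}(\rho_M)\ge R^*+c$.
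\end{Thm}

\subsection{Margin bounds}

The {\it $\beta$-margin condition} \cite{AT07} requires that $\mu(|\eta-1/2|\le t)\le C_\beta t^\beta$ for all $t>0$.

\begin{Thm}\label{thm:margin}
Under the $\beta$-margin condition, with probability at least $1-\delta$, for all $\rho\in\M$, $h\ge1$ and $\epsilon$,
$$R_{n,k}(\rho)-R^*\ \le\ C\left(\Big(\max_ib_i+\frac1{\sqrt k}\Big)^{1+\beta}+\Big(\frac{h\,\Gamma}{n}\Big)^{(1+\beta)/(2+\beta)}\right),$$
where $C$ depends only on $\beta$ and $C_\beta$.
\end{Thm}

The smoothness condition of \cite{CD14} says that $\eta$ varies by $O(p^\alpha)$ on balls of mass $p$. Its counterpart for a learned graph is $\max_ib_i=O((k/n)^\alpha)$. In that case $k\asymp n^{2\alpha/(2\alpha+1)}$ gives the rate $n^{-\alpha(1+\beta)/(2\alpha+1)}$, provided that $h\Gamma=O(n^{(1-\alpha\beta)/(2\alpha+1)})$. This is the rate proved in \cite{CD14} for a fixed metric, with no additional logarithm.

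For LMNN we can state rates that do not refer to the learned graph. Define
$$\omega(t)=\inf_f\big\{\E|\eta(X)-f(X)|+t\,\Lip(f)\big\},$$
where $f$ ranges over Lipschitz functions from $\R^d$ to $[0,1]$. For every distribution, $\omega(t)\to0$ as $t\to0$.

\begin{Thm}\label{thm:lmnn-rates}
Let $\rho$ be the output of LMNN.
\begin{enumerate}
\item[(a)] Fix any distribution and any $t>0$. With probability at least $1-\delta$, if $r\le t$ then
$$R_{n,k}(\rho)-R^*\le C\Big(\omega(t)+\frac1{\sqrt k}+\sqrt{\frac{\ln(n/\delta)}n}\Big),$$
where $C$ depends only on $d$ and $\lambda$.
\item[(b)] Suppose that, for some $a>0$, $\mu$ has a density on $[0,1]^d$ with values in $[a,1/a]$, and $a\le\eta\le1-a$. Suppose also that $\eta$ is $\alpha$-H\"older with $0<\alpha\le1$, and that the $\beta$-margin condition holds with $\alpha\beta<d$. If $k\asymp n^{2\alpha/(2\alpha+d)}$, then
$$\E R_{n,k}(\rho)-R^*=O\big(n^{-\alpha(1+\beta)/(2\alpha+d)}\big).$$
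\end{enumerate}
\end{Thm}

The exponent in (b) is the minimax exponent of \cite{AT07} for H\"older classes under the margin and strong density conditions. Part (a) adapts to the intrinsic dimension. For $d_o$-regular classes and $\alpha$-H\"older $\eta$, we have $\omega(t)=O(t^\alpha)$ and may take $t\asymp(k/n)^{1/d_o}$, which gives the rate $n^{-\alpha/(2\alpha+d_o)}$.

\appendix
\section{Appendix: Analysis}

The letters $c$ and $C$ denote positive constants whose values may change from line to line.

\subsection{Tie-breaking and in-degrees}\label{sec:ties}

Following \cite{DGKL94}, we attach an independent uniform variable $U_l\in[0,1]$ to each training point, and another, $U$, to the query. Points at equal distance from the query are ordered by $|U-U_l|$. When $X_i$ serves as a query, it uses $U_i$. The $U_l$ are part of the training data, while $\Pr_X$ and the risk include an average over $U$. Given these variables, all neighbor orderings are determined by the pattern of comparisons of $\rho$.

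The next lemma is a form of Stone's cone argument \cite{S77}.

\begin{Lem}\label{lem:cones}
(a) If $\rho(x,x')=\|\phi(x)-\phi(x')\|^2$ with $\phi$ taking values in $\R^m$, then every in-degree in the neighbor graph is at most $(5^m+2)k$.

(b) Take more than $k$ points $x_i\in\R^d$, and let $r_i$ be the distance from $x_i$ to its $k$th nearest neighbor among the others. Every $z\in\R^d$ satisfies $\|x_i-z\|<r_i$ for at most $(5^d+1)k$ indices $i$.
\end{Lem}
\begin{proof}
A maximal $1/2$-separated subset of the unit sphere in $\R^m$ has at most $5^m$ elements. Hence $\R^m\setminus\{z\}$ is a union of $5^m$ cones with apex $z$, within each of which all angles are less than $\pi/3$. Given $k+1$ points in one cone, the one farthest from $z$ is strictly closer to each of the other $k$ than to $z$. So each cone accounts for at most $k$ of the indices in (b), and, taking $z=\phi(X_l)$, for at most $k$ of the edges into $l$ in (a).

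It remains to count points located at $z$. In (a), the tie-breaking rule allows at most $k$ of them with $U_i>U_l$, and at most $k$ with $U_i<U_l$, to point to $l$. In (b), if there are more than $k$ of them then they all have $r_i=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

We may assume that $k\Delta^2$ exceeds a large absolute constant, since otherwise the second term of the bound is at least $\mu(A)$ for a suitable $C$.

Let $v(x)$ be the fraction of the $k$ neighbors of $x$ whose label differs from $g(x)$. If $g^\rho_{n,k}(x)\ne g(x)$, then $v(x)\ge1/2$. Let $v_i$ be the corresponding fraction for $X_i$ in the neighbor graph. Write $n_A$ for the number of training points in $A$, and define
$$I(\rho)=\{i\ |\ X_i\in A,\ Y_i=g(X_i),\ v_i>1/2-\Delta/4\}.$$

The first step passes from test points to training points and does not involve hubs. It combines two known devices: approximating a vote by a random subsample of the voters \cite{SFBL98}, and averaging hold-out bounds by Jensen's inequality \cite{BKL99}.

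\begin{Lem}\label{lem:transfer}
With probability at least $1-\delta/3$, for all $\rho\in\M$,
$$n\Pr\nolimits_X(X\in A,\ v(X)\ge1/2)\ \le\ C\big(|I(\rho)|+n_Ae^{-ck\Delta^2}+\Gamma\big).$$
\end{Lem}
\begin{proof}
Put $k'=\lceil k/2\rceil$. For $T\subset\{1,\ldots,n\}$, take the $k'$ points nearest to $x$ among those indexed by $T$, or all of them if there are fewer. Let $v^T(x)$ be the number of these whose label differs from $g(x)$, divided by $k'$. Define a set of labeled queries (with their tie-breaking variables suppressed) by
$$E(T,\rho)=\{(x,y)\ |\ x\in A,\ y=g(x),\ v^T(x)>1/2-\Delta/8\}.$$
Let $N(T,\rho)$ be the number of $i\notin T$ with $(X_i,Y_i)\in E(T,\rho)$, and put
$$G_T=\sup_{\rho\in\M}\Big((n-|T|)\,\P(E(T,\rho))-2N(T,\rho)\Big)_+ .$$

Fix $T$ and condition on the data indexed by it. The remaining data are i.i.d., and the sets $E(T,\rho)$ pick out at most $S=((3n)^3+1)^D$ subsets of any $2n$ labeled queries. By Lemma~\ref{lem:vc}, $G_T$ exceeds $4\ln(4S)+4s$ with probability at most $e^{-s}$. Therefore $\E e^{G_T/8}\le4\sqrt S$.

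Now let $T$ be random, containing each index independently with probability $1/2$, and write $\E_T$ for the average over $T$ alone. Jensen's inequality gives $\E\exp(\E_TG_T/8)\le4\sqrt S$. So with probability at least $1-\delta/3$ we have $\E_TG_T\le C\Gamma$. Fix a training set for which this holds, and any $\rho\in\M$. Then
\begin{equation}\label{eq:halves}
\E_T\big[(n-|T|)\,\P(E(T,\rho))\big]\ \le\ 2\,\E_TN(T,\rho)+C\Gamma .
\end{equation}

For the left side, take a query $x\in A$ with $v(x)\ge1/2$. By Lemma~\ref{lem:thinning} and Hoeffding's inequality, with probability at least $1/2$ over $T$ we have both $v^T(x)>1/2-\Delta/8$ and $n-|T|\ge n/4$. The label of the query equals $g(x)$ with conditional probability at least $1/2$. Hence the left side of (\ref{eq:halves}) is at least $(n/16)\Pr_X(X\in A,\ v(X)\ge1/2)$.

For the right side, an index $i\notin I(\rho)$ is counted in $N(T,\rho)$ only if $X_i\in A$, $i\notin T$ and $v^T(X_i)>v_i+\Delta/8$. Lemma~\ref{lem:thinning}, applied to the other $n-1$ points in their order of distance from $X_i$, bounds the probability of this by $4e^{-ck\Delta^2}$. Thus $\E_TN(T,\rho)\le|I(\rho)|+4n_Ae^{-ck\Delta^2}$.
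\end{proof}

The second step controls the label noise on the training graph. It uses a tail bound for functions of independent variables in which each variable is read a limited number of times; compare \cite{GLSS15}.

\begin{Lem}\label{lem:labels}
With probability at least $1-\delta/3$, for all $\rho\in\M$, $h\ge1$ and $\epsilon$,
$$|I(\rho)|\ \le\ |\{i\in\partial_\Delta\ |\ X_i\in A\}|+n_Ae^{-k\Delta^2/4}+Ch\Gamma/\Delta^2 .$$
\end{Lem}
\begin{proof}
Condition on all the $X_i$ and $U_i$. The labels remain independent. A {\it configuration} consists of a neighbor graph, the set of pairs at $\rho_o$-distance at most $\epsilon$, and the integer $\nu=\min(\lfloor hk\rfloor,n)$. It determines the regular edges. There are at most $(n^3+1)^D(n^2+1)n$ configurations, and the list of them does not depend on the labels. Fix one.

Put $q=1/2-\Delta\ge1/4$. For an edge $i\to l$ with $X_i\in A$, let $p_{il}$ be the conditional probability that $Y_l\ne g(X_i)$, and define
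$$\psi_{il}=\left\{\begin{array}{ll}1&\mbox{if the edge is not regular,}\\ 1-q/p_{il}&\mbox{if it is regular and }p_{il}>q,\\ 0&\mbox{otherwise.}\end{array}\right.$$
In every case $(1-\psi_{il})p_{il}\le q$. Moreover $p_{il}$ differs from $\min(\eta(X_i),1-\eta(X_i))\le q$ by exactly $|\eta(X_i)-\eta(X_l)|$. Since $q\ge1/4$, this gives
\begin{equation}\label{eq:psi}
\psi_{il}\le4\,\mbox{cost}(i\to l).
\end{equation}

For $X_i\in A$, set
$$w_i=\frac1k\sum_{l:\,i\to l}(1-\psi_{il})\,1(Y_l\ne g(X_i)),\qquad F_i=1(w_i>q+\Delta/2).$$
The mean of $w_i$ is at most $q$. With $\theta=k\Delta^2/4$, Hoeffding's inequality gives $\E F_i\le e^{-2\theta}$. A label $Y_l$ enters $F_i$ only if $i\to l$ is regular, so it enters at most $\nu$ of the $F_i$. By Lemma~\ref{lem:finner},
$$\E\exp\Big(\frac\theta\nu\sum_iF_i\Big)\le\prod_i\big(\E e^{\theta F_i}\big)^{1/\nu}\le\exp\big(n_Ae^{-\theta}/\nu\big).$$
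Apply Markov's inequality and take a union bound over configurations. Since $\theta\ge1$ and $\nu\le hk$, with probability at least $1-\delta/3$ all configurations satisfy
$$\sum_iF_i\le n_Ae^{-\theta}+Ch\Gamma/\Delta^2 .$$

Finally, take $i\in I(\rho)$ with $F_i=0$. Because $Y_i=g(X_i)$ and $v_i>1/4$, the edges $i\to l$ with $Y_l\ne g(X_i)$ are precisely the contested edges leaving $i$. By (\ref{eq:psi}),
$$\frac\Delta4<v_i-w_i=\frac1k\sum_{\mbox{\scriptsize contested }i\to l}\psi_{il}\le4b_i .$$
Hence $i\in\partial_\Delta$.
\end{proof}

By a Chernoff bound, $n_A\le2n\mu(A)+C\Gamma$ with probability at least $1-\delta/3$. Together with Lemmas~\ref{lem:transfer} and~\ref{lem:labels}, this proves Theorem~\ref{thm:general}.

\subsection{Proofs of Corollary~\ref{cor:risk} and Theorem~\ref{thm:margin}}

For $j\ge2$ let $\Delta_j=2^{-j}$. Put $A_2=\{|\eta-1/2|\ge1/4\}$ and $A_j=\{\Delta_j\le|\eta-1/2|<2\Delta_j\}$ for $j\ge3$. Apply Theorem~\ref{thm:general} with confidence parameter $\delta/n$ to each $A_j$ with $\Delta_j\ge1/n$. This at most doubles $\Gamma$. Let $m_j$ be the number of $i\in\partial_{\Delta_j}$ with $X_i\in A_j$.

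The excess risk equals $\E_X[\,|2\eta(X)-1|\,1(g^\rho_{n,k}(X)\ne g(X))]$. So with probability at least $1-\delta$, for all $\rho,h,\epsilon$ and all $\Delta_*\ge1/n$,
\begin{equation}\label{eq:bands}
R_{n,k}(\rho)-R^*\le4\Delta_*\,\mu\big(|\eta-\tfrac12|<2\Delta_*\big)+C\sum_{j:\,\Delta_j\ge\Delta_*}\Delta_j\Big(\frac{m_j}n+e^{-ck\Delta_j^2}\mu(A_j)\Big)+\frac{Ch\Gamma}{n\Delta_*}.
\end{equation}

For the corollary, take $\Delta_*=\sqrt{h\Gamma/n}$. The $A_j$ are disjoint, so $\sum_j\Delta_jm_j\le16\sum_ib_i$. Also $\Delta_je^{-ck\Delta_j^2}\le C/\sqrt k$ and $\sum_j\mu(A_j)\le1$.

For Theorem~\ref{thm:margin}, take $\Delta_*=16\max_ib_i+k^{-1/2}+(h\Gamma/n)^{1/(2+\beta)}$. Then every $m_j$ in the sum vanishes. The first and last terms of (\ref{eq:bands}) are $O(\Delta_*^{1+\beta})$. The sum is at most $C\sum_j\Delta_j^{1+\beta}e^{-ck\Delta_j^2}=O(k^{-(1+\beta)/2})$.

\subsection{Proof of Theorem~\ref{thm:consistency}}

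Let $f:\X\to[0,1]$ be Lipschitz with respect to $\rho_o$. Each training point is the tail of $k$ edges and the head of at most $hk$ regular edges. The triangle inequality therefore gives
\begin{equation}\label{eq:bias}
\frac1n\sum_ib_i\ \le\ J(h,\epsilon)+\frac{1+h}n\sum_i|\eta(X_i)-f(X_i)|+\frac{\Lip(f)}{nk}\sum_{\substack{i\to l\ \mathrm{regular}\\ \mathrm{and\ contested}}}\rho_o(X_i,X_l).
\end{equation}
The last term is at most $\Lip(f)\,\epsilon$.

Given $\theta$, take $h$ and $\epsilon_n$ as in the hypothesis. Bounded Lipschitz functions are dense in $L^1(\mu)$, so we can choose $f$ with $(1+h)\E|\eta(X)-f(X)|\le\theta$. By the strong law of large numbers, the limit superior of (\ref{eq:bias}) is almost surely at most $2\theta$. Apply Corollary~\ref{cor:risk} with $\delta=1/n^2$. The Borel--Cantelli lemma and (\ref{eq:regime}) give $\limsup_nR_n\le R^*+2C\theta$ almost surely, where $C$ is an absolute constant. Let $\theta\to0$ along a sequence.

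\subsection{Proof of Theorem~\ref{thm:lower}}

Let $s=c_1/\Delta^2$ for a small absolute constant $c_1$ to be fixed below, and let $B=\lceil4k/s\rceil$. The hypotheses ensure that $s\ge2$ and $B\le5k/s\le D$.

Divide $[0,1]$ into $N=\lceil2n/(hk)\rceil$ equal {\it blocks}. Their common length is between $hk/(3n)$ and $hk/(2n)$. Call the first $m=\min(N,\lfloor D/B\rfloor)$ blocks {\it active}. Their total length is at least $c\min(1,hD/(n\Delta^2))$. In each active block, mark $2B$ disjoint {\it cells} of length $s/n$ and group them into $B$ pairs. They fit because $h\ge30$.

A member of the family is specified by choosing one cell from each pair. Let $G$ be the union of the chosen cells. Points in different blocks are at distance $3$. Distinct points $x,x'$ in the same block are at distance $2-(1(x\in G)+1(x'\in G))/4$. All nonzero distances lie in $[3/2,3]$, so this is a metric. There are $2^{mB}\le2^D$ members.

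By Chernoff bounds, with probability at least $1-1/n$ every block contains between $k+1$ and $hk$ training points. All edges then stay inside blocks, which proves (a).

The selection rule picks from each pair the cell with the smaller sum of $Y_i-1/2$. Each of the two sums has mean $s\Delta=\sqrt{c_1s}$. Their difference has mean zero, variance $s/2$ and fourth moment $O(s^2)$, so its expected absolute value is at least an absolute constant times $\sqrt s$. For small $c_1$, the smaller sum therefore has mean at most $-c\sqrt s$.

Fix an active block and consider three quantities:
\begin{itemize}
\item the sum of $Y_i-1/2$ over its chosen cells, which has mean at most $-cB\sqrt s\le-c'k\Delta$;
\item the sum over its pairs of the smaller of the two cell counts, which has mean at least $Bs/2\ge2k$;
\item the number of points in all its cells, which has mean at most $10k$.
\end{itemize}
Resampling one training point changes each quantity by $O(1)$, and only if the old or the new point lies in a cell of this block. By the Efron--Stein inequality, each has variance $O(k)$. Since $k\Delta^2$ is large, Chebyshev's inequality shows that with probability at least $1/2$ the chosen cells hold between $k$ and $20k$ points, with mean label at most $1/2-c''\Delta$.

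In that event the neighbors of a query in the block form a uniformly random $k$-subset of those points, the randomness coming from the tie-breaking. By Hoeffding's inequality for sampling without replacement, the vote is $0$ with probability at least $1/2$. As $g\equiv1$, integrating over the active blocks proves (b).

\subsection{Proofs of Lemma~\ref{lem:locality} and Theorem~\ref{thm:lmnn}}

We first check that the LMNN minimum is attained. Let $V$ be the span of the differences $X_i-X_j$ with $j\leadsto i$. The first sum in $\Loss(\rho_M)$ is coercive in the restriction of the quadratic form to $V$, and the hinge terms with $X_i-X_l\in V$ depend only on this restriction. The other hinge terms vanish once a large multiple of the projection onto $V^\perp$ is added to $M$.

\begin{proof}[Proof of Lemma~\ref{lem:locality}]
Assume $r<\infty$, and write $s_{ij}=\|X_i-X_j\|^2$. A {\it triple} is $(i,j,l)$ with $j\leadsto i$ and $Y_l\ne Y_i$. Call it {\it inverted} if $\rho(X_i,X_l)\le\rho(X_i,X_j)$.

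Add $t\|x-x'\|^2$ to $\rho$ and take the right derivative of the loss at $t=0$. The hinge term of an inverted triple is strictly positive, so its derivative is $s_{ij}-s_{il}$. Any other hinge term has derivative at most $(s_{ij}-s_{il})_+$. Stationarity thus gives
$$\sum_{\rm inverted}(s_{il}-s_{ij})_+\ \le\ \frac1\lambda\sum_i\sum_{j\leadsto i}s_{ij}+\sum_{\rm all\ triples}(s_{ij}-s_{il})_+ .$$
For each $l$, apply Lemma~\ref{lem:cones}(b) to the points of the other class, with $z=X_l$. It shows that at most $(5^d+1)nk^2$ terms of the last sum are nonzero. Since $s_{ij}\le r^2$ whenever $j\leadsto i$,
\begin{equation}\label{eq:key}
\sum_{\rm inverted}(s_{il}-r^2)_+\ \le\ (1/\lambda+5^d+1)\,nk^2r^2 .
\end{equation}

Now let $i\to l$ be contested. At least $k/4$ of the $k$ neighbors of $X_i$ have the opposite label, so at least $k/4$ of its $k$ targets are not neighbors. For each such target $j$, the triple $(i,j,l)$ is inverted. The left side of (\ref{eq:key}) is therefore at least $(k/4)\sum_{\rm contested}(s_{il}-r^2)_+$. There are at most $nk$ contested edges, and the lemma follows.
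\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lmnn}]
If one class has probability zero, every vote is correct. So assume that both classes have positive probability. By Lemma~\ref{lem:locality}, at most $Cnk\,r^2/\epsilon^2$ contested edges are longer than $\epsilon$.

(a) Fix $t>0$, and cover the support of each class-conditional distribution by finitely many balls of radius $t$ centered in that support. Since $k_n/n\to0$, almost surely each ball eventually contains more than $k_n$ points of its class, and then $r\le2t$. Thus $r\to0$ almost surely. Take $h=5^m+2$ and $\epsilon_n=\sqrt r+1/n$. Every short edge is regular by Lemma~\ref{lem:cones}(a), so $J(h,\epsilon_n)\le Cr\to0$. Theorem~\ref{thm:consistency} applies.

(b) Fix $K\ge1$ and take $\epsilon_n=K(k_n/n)^{1/d_o}$. Use Chernoff bounds for the balls around each training point, together with $k_n/\ln n\to\infty$ and the Borel--Cantelli lemma. Almost surely, for all large $n$, we have $r\le C(k_n/n)^{1/d_o}$, and at most $CK^{d_o}k_n$ training points lie within $\epsilon_n$ of any given one. Here $C$ does not depend on $K$. With $h=CK^{d_o}$, every short edge is regular, and so $J(h,\epsilon_n)\le C'/K^2$. Since $K$ is arbitrary, Theorem~\ref{thm:consistency} applies.
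\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lmnn-fails} and~\ref{thm:nca-fails}}

Both examples contain a {\it two-segment component} of some mass $\pi>0$. On this component $X=(Z,Y)$, where $Z$ is uniform on a unit interval and $Y$ is independent of $Z$ and equals $1$ with probability $1/4$. The rest of $\mu$ consists of atoms, which are placed so as to make the learner merge the two segments.

\begin{Lem}\label{lem:merge}
Let $k\to\infty$ and $k/n\to0$, and suppose that the training set occupies $o(n/k)$ atoms. Put $w=k/(\pi n)$. Say that $M$ {\em merges the segments} if $M_{11}>0$ and, for some $|\sigma|\le0.01$, all points $x=(z,y)$ and $x'=(z',y')$ of the segments satisfy
$$\Big|\sqrt{\rho_M(x,x')/M_{11}}-|z-z'+\sigma(y-y')|\Big|\le0.01\,w .$$
With probability tending to one, for every such $M$ the $k$-NN classifier predicts $0$ on at least $98\%$ of the upper segment.
\end{Lem}
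\begin{proof}
Call a position $z$ {\it typical} if the window $z\pm0.6w$ contains at least $0.8k$ lower points and $0.25k$ upper points, while the window $z\pm0.62w$ contains fewer than $k/2$ upper points. Away from the endpoints, these counts have means $0.9k$, $0.3k$ and $0.31k$. By Chebyshev's inequality and Fubini's theorem, the measure of the atypical positions tends to zero in probability.

Measure distances by the pseudometric $\sqrt{\rho_M/M_{11}}$. If $z$ and $z+\sigma$ are both typical, then all $k$ neighbors of $(z,1)$ lie within $0.61w$ of it, and fewer than $k/2$ of them are upper points. The prediction is then $0$ unless an occupied atom lies within $0.61w$ of the query. By the triangle inequality, each atom does so only for a set of $z$ of diameter at most $1.22w$. The excluded positions have total measure at most $0.01+o(1)$, uniformly in $M$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:lmnn-fails}}

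Place the segments over the interval $[1,2]$. For $m\ge1$, place an atom of mass $q_m$ and label $m\bmod2$ at $(0,H_m)$. Here $H_1=H\ge200$ is a constant, depending only on $\lambda$, that is fixed below, and $H_2=2H$. Take $q_1=10^{-3}$ and $q_2=q_1/2$.

For $m\ge3$, first choose $H_m\ge\max(2H_{m-1},m/q_{m-1})$. Then, starting from $n_2=1$, choose $n_m>n_{m-1}$ so large that $q_m=k_{n_m}/(2n_m)$ satisfies
$$q_m\le q_{m-1}/m,\qquad n_{m-1}q_m\le2^{-m},\qquad\Psi(H_m)\,q_m\le2^{-m}.$$
The segments have mass $\pi\ge0.99$, the classes are at distance at least $1$, and $\E\Psi(\|X\|)<\infty$.

Take $n=n_m$ and $k=k_n$, and let $m\to\infty$. With probability tending to one, the following statements hold.
\begin{itemize}
\item No atom beyond the $m$th is occupied.
\item Atom $m$ holds between $k/4$ and $3k/4$ points.
\item Each atom $j<m$ holds at least $nq_j/2>k$ points.
\item Each segment holds at least $n/5$ points, and their targets lie on the same segment, within distance $1/2$.
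\end{itemize}
A point at an atom $j<m$ then has all its targets at that atom. A point at atom $m$ has its targets at atoms $m$ and $m-2$, with at least $k/4$ of them at the latter.

Split $\Loss(\rho_M)$ into three nonnegative parts. The terms involving only atoms depend on $M$ only through $M_{22}$; call their sum $\Lambda(M_{22})$. Call the sum of the terms involving only segment points $\Sigma(M)$. The remaining terms are {\it mixed}.

\paragraph{The atoms penalize the vertical direction.} Distinct atoms are at least $H$ apart. So when $M_{22}\ge H^{-2}$, the only nonzero hinge terms in $\Lambda$ are those with $i$ at atom $m$, $j$ at atom $m-2$ and $l$ at atom $m-1$. Each of these has slope
$$(H_m-H_{m-2})^2-(H_m-H_{m-1})^2\ge H_m$$
in $M_{22}$. The other terms of $\Lambda$ are nondecreasing on this range. Hence on $[H^{-2},\infty)$ the slope of $\Lambda$ is at least
$$\lambda(k/4)^2(nq_{m-1}/2)H_m\ \ge\ \lambda mnk^2/32 .$$

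\paragraph{Comparison with diagonal matrices.} Consider ${\rm diag}(a_o,u)$, where $a_o=(n/k)^2$ and $u\ge0$. Its mixed terms vanish for large $m$. Indeed, in a mixed triple $X_l$ is at horizontal distance at least $1$ from $X_i$, while $X_j$ is at horizontal distance at most $1/2$ and is vertically no farther than $X_l$.

For a segment point $X_i$, let $r_i$ be the distance to its farthest target, and let $N_i$ count the points of the other segment within horizontal distance $r_i+k/n$. Only these points can give a nonzero hinge term. So for every $u$,
$$\Sigma({\rm diag}(a_o,u))\ \le\ k\sum_i(1+a_or_i^2)(1+\lambda N_i).$$
Condition on which training points belong to each segment. Each $r_i$ is stochastically at most the $k$th smallest of at least $n/5-1$ independent uniform variables, so $\E r_i^p\le C(k/n)^p$ for $p=1,2,3$. Given the positions on the segment of $X_i$, the mean of $N_i$ is at most $2(nr_i+k)$. The right side above thus has mean $O(nk^2)$. By Markov's inequality, with probability at least $0.9-o(1)$ it is at most $C_1nk^2$, where $C_1$ depends only on $\lambda$.

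On this event, every minimizer $M$ satisfies
$$\Lambda(M_{22})+\Sigma(M)\le\inf_{u\ge0}\Lambda(u)+C_1nk^2 .$$
It follows that $\Sigma(M)\le C_1nk^2$. By the slope bound, it also follows that $M_{22}\le H^{-2}+32C_1/(\lambda m)$, so $\sqrt{M_{22}}\le2/H$ for large $m$.

\paragraph{The horizontal direction is stretched.} Fix $K>\max(1,600C_1/\lambda)$ and set $H=200K$. Neither $C_1$ nor $K$ depends on the atoms, so this choice is not circular.

Divide $[1,2]$ into intervals of length $Kk/(4n)$. With probability tending to one, at least $n/(Kk)$ of them contain at least $Kk/20$ points from each segment. Suppose that $\sqrt{M_{11}}\le n/(Kk)$. Any two segment points over the same interval then have $\sqrt{\rho_M}\le1/4+2/H\le1/2$. Each such pair with opposite labels contributes $k$ hinge terms of size at least $3/4$. Hence
$$\Sigma(M)\ge\lambda\cdot\frac n{Kk}\Big(\frac{Kk}{20}\Big)^2\cdot\frac{3k}4>C_1nk^2,$$
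a contradiction.

Therefore $\sqrt{M_{22}/M_{11}}\le2Kk/(Hn)=0.01k/n$. By the triangle inequality for $\sqrt{\rho_M}$, the matrix $M$ merges the segments with $\sigma=0$. The number of occupied atoms is $m=o(n/k)$, because $mk/n=2mq_m\to0$. Lemma~\ref{lem:merge} gives
$$\liminf_m\E R_{n_m}\ge0.9\cdot0.98\cdot0.99/4>1/5 .$$

\subsubsection*{Proof of Theorem~\ref{thm:nca-fails}}

Start with a distribution on four points. The origin has mass $1-3\zeta$ and $\eta=1$. Each of
$$v_1=(1,0),\qquad v_2=(1.1,\,1),\qquad v_3=(-1.1,\,1)$$
has mass $\zeta$ and $\eta=3/4$. Put $\kappa_a=e^{-\rho_M(0,v_a)}$ and $S_a=\sum_{b=1}^3e^{-\rho_M(v_a,v_b)}\in[1,3]$.

Two independent labels disagree with probability $0$, $1/4$ or $3/8$, according to whether two, one or none of their locations are the origin. The population version of the NCA objective is therefore $\ell(M)=3\zeta/4+\zeta f(M)$, where
$$f(M)=\frac14\cdot\frac{(1-3\zeta)\sum_a\kappa_a}{1-3\zeta+\zeta\sum_a\kappa_a}+\frac18\sum_a\frac{\zeta S_a}{(1-3\zeta)\kappa_a+\zeta S_a}.$$

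\paragraph{Locating the minimum.} Write $M=N\ln(1/\zeta)$ and $t_a=v_a^\top Nv_a$, so that $\kappa_a=\zeta^{t_a}$. For small $\zeta$, the value $f(M)$ is within absolute constant factors of $\zeta^{u(N)}$, where
$$u(N)=\min_a\min\big(t_a,(1-t_a)_+\big)\le\min\big(N_{11},\,(1-1.21N_{11}-2.2|N_{12}|-N_{22})_+\big).$$
At $N^*={\rm diag}(1/2.21,\,0)$ we have $u(N^*)=1/2.21$. Let ${\cal K}$ be the compact set of positive semidefinite $M$ for which $N$ is entrywise within $10^{-3}$ of $N^*$. The displayed inequality shows that the supremum of $u$ outside ${\cal K}$ is strictly less than $1/2.21$. So for small $\zeta$,
\begin{equation}\label{eq:nca-gap}
\inf_{M\notin{\cal K}}\ell(M)>\min_{M\in{\cal K}}\ell(M).
\end{equation}

On ${\cal K}$ we have $t_1<0.46$ and $0.54<t_2,t_3<0.56$, and $e^{-\rho_M(v_a,v_b)}\le\zeta^{0.004}$ for $a\ne b$. Differentiate with respect to $M_{22}$. The derivative of $\kappa_1$ is $0$, that of $\kappa_a$ is $-\kappa_a$ for $a=2,3$, and that of each $S_a$ is $O(\zeta^{0.004})$. Thus, uniformly on ${\cal K}$ as $\zeta\to0$,
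$$\frac{\partial f}{\partial M_{22}}=\Big(\frac18+o(1)\Big)\Big(\frac\zeta{\kappa_2}+\frac\zeta{\kappa_3}\Big)+O(\zeta^{0.54}).$$
Since $\zeta/\kappa_2\ge\zeta^{0.46}$, we can fix $\zeta$ so that (\ref{eq:nca-gap}) holds and $\partial\ell/\partial M_{22}$ is bounded below by a positive constant on ${\cal K}$.

\paragraph{Adding the segments.} Multiply the four masses by $1-\pi$, and add a two-segment component of mass $\pi$ over $[3,4]$. We claim that $\ell_n$ and its $M_{22}$-derivative differ from those of $\ell$ by at most $C_\zeta\pi+o(1)$, almost surely and uniformly in $M$.

All vertical differences are at most $1$. Hence each weight $e^{-\rho_M}$ lies in $[0,1]$, and its derivative is no larger in absolute value than the weight itself. Each summand of $\ell_n$ and its derivative are therefore bounded, and the summands belonging to segment points contribute $O(\pi)+o(1)$. For a summand belonging to an atom, divide the numerator and denominator by $n$. The denominator is eventually at least $\zeta/2$. The numerator, the denominator and their derivatives are within $O(\pi)+o(1)$ of their four-point values, by the law of large numbers for the finitely many atom and label frequencies. This proves the claim.

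Fix a sufficiently small $\pi$. With probability tending to one, $\ell_n$ satisfies (\ref{eq:nca-gap}) and has positive $M_{22}$-derivative on ${\cal K}$. Its minimum is then attained, and only in ${\cal K}$. A minimizer must be singular, since otherwise $M_{22}$ could be decreased. So $M=M_{11}(1,\sigma)^\top(1,\sigma)$ with $|\sigma|=|N_{12}|/N_{11}\le0.01$, and $M$ merges the segments. Lemma~\ref{lem:merge} shows that the excess risk is at least $0.98\,\pi/4$.

\subsection{Proof of Theorem~\ref{thm:lmnn-rates}}

Throughout, take $\epsilon=\infty$ and $h=5^d+2$, so that every edge is regular.

\subsubsection*{Proof of Theorem~\ref{thm:lmnn-rates}(a)}

Choose $f$ within $1/n$ of the infimum defining $\omega(t)$. In (\ref{eq:bias}), the first term vanishes. By Hoeffding's inequality, with probability at least $1-\delta/2$ the second is at most $(1+h)(\E|\eta(X)-f(X)|+\sqrt{\ln(2/\delta)/n})$. By Lemma~\ref{lem:locality} and the Cauchy--Schwarz inequality, the third is at most $C\,\Lip(f)\,r$. Now apply Corollary~\ref{cor:risk} with confidence parameter $\delta/2$.

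\subsubsection*{Proof of Theorem~\ref{thm:lmnn-rates}(b)}

We show that the learned matrix is well conditioned. Let $r_o=(k/n)^{1/d}$. Apply Lemma~\ref{lem:vc} to cubes, balls, and intersections of a ball with a slab, each paired with a label. These sets form a class of finite VC dimension, and $\ln n=o(k)$. So there are constants such that, for large $n$, the following hold with probability at least $1-1/n$.
\begin{enumerate}
\item[(i)] $r\le C_1r_o$.
\item[(ii)] For every $i$ and every unit vector $e$, at least $k/2$ targets of $X_i$ satisfy $|\langle e,X_j-X_i\rangle|\ge c_1r_o$.
\item[(iii)] Every ball of radius $c_1r_o/2$ inside $[0,1]^d$ contains at least $c_2k$ points of each label.
\item[(iv)] At least $c_3n$ training points lie in $[1/4,3/4]^d$.
\end{enumerate}

Let $a_+$ and $a_-$ be the largest and smallest eigenvalues of the learned matrix, with unit eigenvectors $e_+$ and $e_-$. Suppose that $a_-\le a_+/K^2$ for a large constant $K$. This includes the case $M=0$.

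Take $X_i\in[1/4,3/4]^d$. By (ii), at least $k/2$ of its targets have $\rho(X_i,X_j)\ge a_+c_1^2r_o^2$. Consider the ball of radius $c_1r_o/2$ centered at $X_i+(Kc_1r_o/2)e_-$, which lies inside the cube for large $n$. Each of its points $x$ satisfies
$$\rho(X_i,x)\le a_+c_1^2r_o^2\qquad\mbox{and}\qquad\|x-X_i\|\ge(K-1)c_1r_o/2 .$$
By (i), (iii) and (iv), the left side of (\ref{eq:key}) is at least
$$c_3n\cdot\frac k2\cdot c_2k\cdot\Big(\frac{(K-1)^2c_1^2}4-C_1^2\Big)r_o^2 .$$
The right side of (\ref{eq:key}) is $O(nk^2r_o^2)$. This is a contradiction if $K$ is large enough.

Thus $a_->a_+/K^2$. Each $X_i$ has $k$ targets with $\rho(X_i,X_j)\le a_+r^2$, so its $k$ learned neighbors obey the same bound and lie within Euclidean distance $Kr$. Consequently $\max_ib_i=O(r_o^\alpha)$. Theorem~\ref{thm:margin} with $\delta=1/n$ gives
$$\E R_{n,k}(\rho)-R^*=O\Big(\big(r_o^\alpha+k^{-1/2}\big)^{1+\beta}+\Big(\frac{\ln n}n\Big)^{(1+\beta)/(2+\beta)}+\frac1n\Big).$$
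The first term has the stated order. It dominates the other two because $\alpha\beta<d$.

\subsection{Additional technical lemmas}

\begin{Lem}\label{lem:thinning}
Let $a_1,a_2,\ldots$ be a sequence of at least $k$ zeros and ones, and let $v$ be the mean of its first $k$ terms. Retain each term independently with probability $1/2$. With $k'=\lceil k/2\rceil$, let $k'v'$ be the sum of the first $k'$ retained terms, or of all retained terms if there are fewer. If $kt\ge4$, then $\Pr(|v'-v|\ge t)\le4e^{-kt^2/32}$.
\end{Lem}
\begin{proof}
Let $K$ be the number of retained terms among the first $k$, and let $W$ be their sum. Then $|k'v'-W|\le|K-k'|$. By Hoeffding's inequality, with probability at least $1-4e^{-kt^2/32}$ both $|K-k/2|$ and $|W-kv/2|$ are less than $kt/8$. In that case $k'|v'-v|<kt/4+1\le k't$.
\end{proof}

The last two lemmas are known results.

\begin{Lem}[Vapnik--Chervonenkis; see \cite{AS93} and {\cite[Section 5]{BBL05}}]\label{lem:vc}
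Suppose a class of sets picks out at most $S$ subsets of any $2m$ points. Draw $m$ i.i.d.\ points from a distribution $P$, and let $N(E)$ be the number that fall in $E$. For $s>0$, each of the inequalities
$$mP(E)\le2N(E)+4\ln(4S)+4s,\qquad N(E)\le2mP(E)+4\ln(4S)+4s$$
holds simultaneously for all $E$ in the class with probability at least $1-e^{-s}$.
\end{Lem}

To obtain this form, let $P_m=N/m$. The cited bounds say that each of $\sup_E(P(E)-P_m(E))/\sqrt{P(E)}$ and $\sup_E(P_m(E)-P(E))/\sqrt{P_m(E)}$ exceeds $t$ with probability at most $4Se^{-mt^2/4}$. Now use $t\sqrt p\le(p+t^2)/2$.

\begin{Lem}[Finner \cite{F92}]\label{lem:finner}
Let $f_1,\ldots,f_m$ be bounded nonnegative functions of finitely many independent random variables, and suppose that each variable enters at most $\nu$ of the functions. Then $\E\prod_if_i\le\prod_i(\E f_i^\nu)^{1/\nu}$.
\end{Lem}

\end{document}
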